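# Function Approximation by Three-Layered Networks — The Order of the Error in Width and Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

If the ridge transform of a function on $\mathbb R^m$ has absolute integral $C_T$, Murata's theorem gives a network of $n$ bell-shaped units with mean square error at most $C_T^2/n$. Later results gain a factor $n^{-1/m}$, which is negligible until $n$ is exponential in $m$. We replace it by a smaller factor, of order $\sqrt{\log(1+m/\log n)/\log n}$ for $m\le n\le e^m$ and of order $m^{-1/2}n^{-1/m}$ for $n\ge e^m$. The new bound has an absolute constant. It holds for every $n$ under every log-concave input density, and for all sufficiently large $n$ under any density. For Gaussian inputs and $n\le e^{m^2}$ it is optimal up to a constant, even among sums of $n$ arbitrary ridge functions.

## 1 Overview

A three-layered network is a finite sum of ridge functions, and one way to construct it is to discretize an integral. Murata [19] represented a function $f$ on $\mathbb R^m$ as an integral of bell-shaped ridge functions against an explicit transform $T$. Suppose that $C_T=\int|T|$ is finite. Independent sampling, as in the argument of Maurey, Jones and Barron (see [3]), then gives a network $g_n$ with $n$ hidden units such that

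$$\|f-g_n\|_\mu^2:=\int (f-g_n)^2\mu\,dx\le \frac{C_T^2}{n} \tag{1}$$

for any given input density $\mu$ ([19], Theorem 2).

Makovoz [17] obtained the order $n^{-1-1/m}$ for sigmoidal units on bounded domains. Siegel and Xu [21] proved that this exponent is optimal for bounded outer weights. Siegel [20] treats the uniform norm, and Yang and Shi [23] treat weighted ReLU classes on convex bodies. These works regard $m$ as fixed. Haussler's packing bound [10] makes the constant absolute, so the best bound available from these methods is

$$\|f-g_n\|_\mu^2\le C\,n^{-1/m}\,\frac{C_T^2}{n}. \tag{2}$$

When $\log n=o(m)$, this is no better than (1).

We prove that $n^{-1/m}$ can be replaced by

$$\Psi_m(n)=\min\left\{1,\ n^{-1/m}\sqrt{\frac1m+\frac{\log(1+m/\log n)}{\log n}}\right\}, \tag{3}$$

where $\Psi_m(n)=1$ for $n\le1$. This holds for all $n$ if $\mu$ is log-concave, which includes the uniform density on every convex body. For any other density it holds once $n$ is large enough. The gain appears already at polynomial width: for $k\ge1$, $\Psi_m(m^k)\to k^{-1/2}$ as $m\to\infty$. For $n\ge e^m$ the bound improves (2) by a factor of order $\sqrt m$.

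The first step is to approximate all half-spaces from one linear space. For Gaussian inputs, Hermite truncation is the classical tool; see Kalai et al. [12], who also treat log-concave densities by polynomials of much larger degree. Up to dimension $e^m$ we use instead the low spectrum of a diffusion attached to the moment map of $\mu$. The moment map is due to Cordero-Erausquin and Klartag [8]. Its curvature and Hessian bounds come from Kolesnikov [14] and Klartag [13], and the integration by parts that we use is Fathi's Stein identity [9]. Counting eigenvalues through Wang's Harnack inequality [22] is also a known device; see Milman [18]. Our contribution here is to obtain from these tools a sharp estimate for half-spaces. For arbitrary densities we use Christ's sharp Radon inequality [7].

The second step makes the sampled units dependent. Combining a subspace with Maurey's argument appears in [6, 11], and our rounding procedure follows ideas of Bansal [2] and Larsen [15].

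The last step is a matching lower bound. It applies the classical flattening of symmetric tensors to each Hermite component.

## 2 Linear Approximation of Ridge Functions

The letters $C,c$ denote positive absolute constants unless stated otherwise, and the input dimension is $m\ge2$. We begin with the simplest ridge functions, the indicators of half-spaces.

**Definition 1** For an integrable $\mu\ge0$ and a real $N\ge0$, put

$$\delta(N;\mu)=\inf_{\dim V\le N}\ \sup_H\ \operatorname{dist}(1_H,V)^2,$$

where $V$ is a subspace of $L^2(\mu)$ and $H$ is an affine half-space.

This quantity is at most $\int\mu$ and is non-increasing in $N$. It is monotone and homogeneous in $\mu$, and invariant under affine changes of variables. We may take $V$ in any Hilbert space containing $L^2(\mu)$ isometrically, since projecting $V$ back increases neither its dimension nor the distances. The diagonal embedding into $L^2(\mu_1)\oplus L^2(\mu_2)$ therefore gives

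$$\delta(N_1+N_2;\mu_1+\mu_2)\le\delta(N_1;\mu_1)+\delta(N_2;\mu_2). \tag{4}$$

Taking $N_2=0$ shows that $\delta(N;\cdot)$ is continuous in $L^1$.

For $d\ge1$ the function $\Psi_d$ is non-increasing, and $\Psi_d(e^4)\ge c$. Moreover $s^{1/4+1/d}\Psi_d(s)$ is non-decreasing for $s\ge e^4$, because $q^2/d+q\log(1+d/q)$ and $e^{q/4}/q$ increase for $q\ge4$. Hence

$$\Psi_d(s/A)\le CA^{1/4+1/d}\,\Psi_d(s)\qquad(s>0,\ A\ge1). \tag{5}$$

**Theorem 1** *Let $\mu$ be a probability density on $\mathbb R^m$.*

*(i) $\delta(N;\mu)\le CN^{-1/m}$ for all $N>0$.*

*(ii) If $\mu$ is log-concave, then $\delta(N;\mu)\le C\Psi_m(N)$ for all $N>0$.*

*(iii) For every $\mu$ there is $N_0(\mu)$ such that $\delta(N;\mu)\le C\Psi_m(N)$ for $N\ge N_0(\mu)$.*

Part (i) is standard. The sets $\{x:a\cdot x\ge1\}$ have VC dimension $m$. By [10], for $\varepsilon\le1$ they have an $\varepsilon$-net in $L^1(\mu)$ of size at most $e(m+1)(2e/\varepsilon)^m$. Every half-space is a limit of such sets or of their complements. So the net and the constant function span a space of dimension at most $(C/\varepsilon)^m$ with squared error at most $\varepsilon$.

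Parts (ii) and (iii) are proved in appendices A and B.

## 3 Application to Three-layered Networks

### 3.1 Bell-shaped Units

We call $\phi_c:\mathbb R\to[0,1]$ *bell-shaped* if it is unimodal and $0<\int\phi_c<\infty$. No smoothness is assumed. The targets are the functions

$$f(x)=\int_{\mathbb R^{m+1}}\phi_c(a\cdot x-b)\,T(a,b)\,da\,db,\qquad C_T=\int|T|<\infty, \tag{6}$$

with $T$ real. By Murata's inversion theorem, this includes every target in his Theorem 2, with $T$ the real part of its transform. Our networks have the same form as his:

$$g_n(x)=\frac{C_T}{n}\sum_{i=1}^n\operatorname{sign}T(a_i,b_i)\,\phi_c(a_i\cdot x-b_i). \tag{7}$$

We have $\phi_c=\int_0^1 1_{\{\phi_c>s\}}\,ds$, and each set $\{\phi_c>s\}$ is an interval. So a unit $u=\pm\phi_c(a\cdot x-b)$ with $a\ne0$ is almost everywhere an average of differences of two half-space indicators. For every finite-dimensional $V$,

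$$\operatorname{dist}(u,V)^2\le4\sup_H\operatorname{dist}(1_H,V)^2. \tag{8}$$

### 3.2 Dependent Random Coding

**Lemma 1** *For every density $\mu$, every $f$ of the form (6) and every $n\ge1$, some network (7) satisfies*

$$\|f-g_n\|_\mu^2\le\frac{17\,C_T^2}{n^2}\sum_{j=1}^n\delta(j/4;\mu).$$

*Proof.* We may assume $C_T=1$. Let $M>n$. Independent sampling from $|T|$ gives signed units $u_1,\dots,u_M$, as in (7), whose mean is within $M^{-1/2}$ of $f$. Put $\eta_j=16\,\delta(j/4;\mu)$.

We claim that for every set $I$ of $j\ge2$ indices there is a unit vector $z\in\mathbb R^I$ with

$$\sum_i z_i=0,\qquad\Big\|\sum_i z_iu_i\Big\|_\mu^2\le\eta_j. \tag{9}$$

Let $\delta'>\delta(j/4;\mu)$, and choose $V$ of dimension at most $j/4$ with squared half-space error at most $\delta'$. Let $r_i$ be the component of $u_i$ orthogonal to $V$. The conditions $\sum z_i=0$ and $\sum z_i(u_i-r_i)=0$ define a subspace of dimension at least $j-1-j/4\ge j/4$. By (8), the nonnegative quadratic form $\|\sum z_ir_i\|_\mu^2$ has trace at most $4j\delta'$. Its least eigenvalue on that subspace is therefore at most $16\delta'$. Letting $\delta'$ decrease to $\delta(j/4;\mu)$ and using compactness of the unit sphere proves (9).

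Start with the weights $w_i=n/M$. Let $I$ be the set of indices with $0<w_i<1$. Since $\sum w_i=n$, either $I$ is empty or $|I|\ge2$. In the second case take $z$ from (9). Move $w$ to one of the two endpoints of the segment $(w+\mathbb Rz)\cap[0,1]^M$, with probabilities that make the mean displacement zero. Each step decreases $|I|$. The process ends with exactly $n$ weights equal to $1$ and the others equal to $0$.

Let $\Delta_j$ be the expected squared length of the step taken with $|I|=j$, counted as zero when there is no such step. The quantity $Q=\sum w_i(1-w_i)$ is at most $\min(|I|,n)$ and is zero at the end. Its expected decrease in a step equals the expected squared length of the step. Considering the first time at which $|I|\le j$, we get

$$\sum_{i\le j}\Delta_i\le\min(j,n).$$

Martingale increments are orthogonal and $\eta_j$ is non-increasing. Summation by parts thus gives, for the final weights,

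$$E\Big\|\sum_i(w_i-n/M)u_i\Big\|_\mu^2\le\sum_j\eta_j\Delta_j\le\sum_{j=1}^n\eta_j.$$

Choose an outcome satisfying this bound and divide by $n^2$. Since $\eta_1=16>0$, the initial error $M^{-1/2}$ is absorbed for large $M$ by changing $16$ to $17$. ∎

The procedure needs only the Gram matrix of the sampled units. The spaces $V$ enter only its analysis.

### 3.3 The Approximation Bound

We can now state the main result.

**Theorem 2** *There is an absolute constant $C$ with the following property. Let $\mu$ be a probability density on $\mathbb R^m$, let $\phi_c$ be bell-shaped, and let $f$ have the form (6). A network (7) with*

$$\|f-g_n\|_\mu^2\le C\,\Psi_m(n)\,\frac{C_T^2}{n}$$

*exists in each of the following cases:*

*(a) $\mu$ is log-concave and $n\ge1$;*

*(b) $\mu$ is arbitrary and $n\ge n_0(\mu)$, where $n_0(\mu)$ does not depend on $f$ or $\phi_c$.*

*Proof.* By (5) and $m\ge2$,

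$$\sum_{j\le n}\Psi_m(j/4)\le C\Psi_m(n)\sum_{j\le n}(4n/j)^{3/4}\le Cn\Psi_m(n).$$

Lemma 1 and Theorem 1(ii) give (a). In case (b), the terms with $j<4N_0(\mu)$ add at most $4N_0(\mu)$ to the sum in Lemma 1. They are absorbed for large $n$, because $n\Psi_m(n)\to\infty$. ∎

In the same way, Theorem 1(i) gives (2) for all $\mu$ and $n$. By (4), a mixture of $J$ log-concave densities admits the bound with $\Psi_m(n/J)$ for all $n$. Monotone sigmoidal units also satisfy (8), so all these conclusions hold for them too.

### 3.4 Sharpness of the Bound

**Theorem 3** *(i) Let $\mu$ be the standard Gaussian density and let $\phi_c$ be bell-shaped. There are a constant $c_\phi>0$, depending only on $\phi_c$, and for each $m$ an admissible decomposing kernel, with the following property. For every $n$ there is a Schwartz function $f$, whose transform has $C_T=1$, such that*

$$\|f-g\|_\mu^2\ge c_\phi\,\Psi_{m-1}(n)/n$$

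*for every sum $g$ of $n$ ridge functions in $L^2(\mu)$.*

*(ii) Let $\mu$ be proportional to $(1+|x|^2)^{-(m+1)/2}$ and let $\phi_c=1_{[-1,1]}$. For all $m$ and $n$, some $f$ of the form (6) with $C_T\le1$ satisfies*

$$\|f-g\|_\mu^2\ge c\,\Psi_m(n)/n$$

*for every network $g$ of $n$ such units with unrestricted weights.*

The proof occupies appendices C and D. From (3),

$$\Psi_{m-1}(n)\ge2^{-1/2}\,n^{-1/(m(m-1))}\,\Psi_m(n).$$

So (i) matches Theorem 2(a) for every activation and all $n\le e^{m^2}$. Part (ii) shows that neither the exponent of $n$ nor the factor $m^{-1/2}$ can be improved in Theorem 2(b).

## 4 Conclusion

Dependent sampling from the transform improves the bound $C_T^2/n$ by the factor $\Psi_m(n)$, without changing the form of the network. For log-concave inputs the improvement is visible at polynomial width, and it gives the exact worst-case order for all $n\le e^{m^2}$. For arbitrary densities we obtained the optimal order $m^{-1/2}$ of the asymptotic constant. In that generality our proof gives no explicit bound on $n_0(\mu)$.

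# Appendix

## A Proof of Theorem 1 for Log-concave Densities

We use three standard facts [16]. Marginals of log-concave densities are log-concave. A log-concave probability density on $\mathbb R$ with variance $v$ is bounded by $v^{-1/2}$. Its eighth central moment is at most $Cv^4$.

Convolve $\mu$ with a narrow Gaussian, multiply by a wide Gaussian and normalize. The resulting densities converge to $\mu$ in $L^1$. By continuity and affine invariance of $\delta$, we may therefore assume that $\mu=e^{-W}$ has mean zero and identity covariance, with $W$ smooth and

$$\alpha I\le D^2W\le\beta I$$

for some $0<\alpha\le\beta$. The final estimates will not depend on $\alpha$ or $\beta$. We write $H=\{\theta\cdot x>b\}$ with $|\theta|=1$.

### A.1 The Moment Potential

We need a smooth $\psi$ with $\beta^{-1}I\le D^2\psi\le\alpha^{-1}I$ such that $\nabla\psi$ maps the probability measure $\nu=e^{-\psi}dy$ to $\mu$. For completeness we derive its existence from Caffarelli's contraction theorem [5]. That theorem states that the Brenier potential $\Phi$ from $e^{-U_1}$ to $e^{-U_2}$ satisfies $D^2\Phi\le\sqrt{A_1/A_2}\,I$ whenever $D^2U_1\le A_1I$ and $D^2U_2\ge A_2I$, with $A_1,A_2>0$.

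Let $\mathcal K$ consist of the $C^{1,1}$ functions with the required Hessian bounds and with $\psi(0)=0$, $\nabla\psi(0)=0$. This set is convex, and compact under locally uniform convergence. For $\psi\in\mathcal K$, let $\Phi$ be the Brenier potential from the normalized density $e^{-\psi}$ to $\mu$, and let $z$ be its minimum point.

The contraction theorem, applied in both directions, gives $\Phi(\cdot+z)-\Phi(z)\in\mathcal K$. This self-map of $\mathcal K$ is continuous by the stability of Brenier maps. It has a fixed point $\psi$ by the Schauder–Tychonoff theorem. Since $\mu$ has mean zero,

$$\int\nabla\psi(y-z)e^{-\psi(y)}dy=0=\int\nabla\psi(y)e^{-\psi(y)}dy.$$

But $z\cdot(\nabla\psi(y)-\nabla\psi(y-z))\ge|z|^2/\beta$, so $z=0$. After adding a constant to $\psi$, we have $\det D^2\psi=e^{W(\nabla\psi)-\psi}$. The right side is positive and locally Lipschitz. Interior regularity [4] and Schauder estimates show that $\psi$ is smooth.

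The Riemannian metric $D^2\psi$ is complete, because it is comparable to the Euclidean metric. Let $d$ be its distance. Let $P_s=e^{sL}$ be the semigroup of the form

$$\mathcal E(u)=\int\nabla u\cdot(D^2\psi)^{-1}\nabla u\,d\nu.$$

By [14, Theorem 4.3], the Bakry–Émery tensor of this weighted manifold is at least

$$\tfrac12D^2\psi+\tfrac12D^2\psi\,D^2W(\nabla\psi)\,D^2\psi\ \ge\ \tfrac12D^2\psi.$$

On a complete manifold this curvature bound implies Wang's Harnack inequality and Gaussian concentration ([22]; [1], sections 5.4, 5.6 and 5.7):

$$(P_su(y))^2\le P_s(u^2)(y')\,e^{\kappa d(y,y')^2},\qquad\kappa=\frac1{2(e^s-1)}, \tag{10}$$

$$\int e^{\tau r}d\nu\le e^{\tau\bar r+\tau^2},\qquad\bar r=\int r\,d\nu. \tag{11}$$

In (11), $\tau$ is any real number and $r$ is any function that is 1-Lipschitz for $d$.

### A.2 The Dimension of the Low Spectrum

Let $E_\lambda$ be the spectral subspace of $-L$ for $[0,\lambda]$. We show that

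$$\dim E_\lambda\le(5m/\lambda)^{3\lambda}\qquad(1\le\lambda\le m). \tag{12}$$

The function $r(y)=(\int d(y,y')^2d\nu(y'))^{1/2}$ is 1-Lipschitz. The Cauchy–Schwarz inequality along a straight segment gives

$$d(y,y')^2\le(\nabla\psi(y)-\nabla\psi(y'))\cdot(y-y').$$

Since $\int\nabla\psi\,d\nu=0$ and $\int y\cdot\nabla\psi\,d\nu=m$, we obtain $\bar r^2\le\int r^2d\nu\le2m$.

Multiply (10) by $e^{-\kappa d(y,y')^2}$, integrate in $y'$ and apply Jensen's inequality. This yields

$$(P_su(y))^2\le e^{\kappa r(y)^2}\|u\|_\nu^2.$$

Every $v\in E_\lambda$ equals $P_su$ for some $u$ with $\|u\|_\nu\le e^{s\lambda}\|v\|_\nu$. Hence any finite orthonormal family in $E_\lambda$ satisfies $\sum v_i(y)^2\le e^{2s\lambda+\kappa r(y)^2}$. Integrating,

$$\dim E_\lambda\le e^{2s\lambda}\int e^{\kappa r^2}d\nu.$$

Choose $e^s=1+4m/\lambda$, so that $\kappa=\lambda/(8m)\le1/8$. With a standard normal variable $Z$ we have $e^{\kappa r^2}=Ee^{\sqrt{2\kappa}Zr}$. By (11),

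$$\int e^{\kappa r^2}d\nu\le Ee^{\sqrt{2\kappa}Z\bar r+2\kappa Z^2}=\frac{e^{\kappa\bar r^2/(1-4\kappa)}}{\sqrt{1-4\kappa}}\le\sqrt2\,e^{\lambda/2}\le5^\lambda.$$

As $e^{2s\lambda}\le(5m/\lambda)^{2\lambda}$, this proves (12).

### A.3 The Range $N\le(4e)^m$

Identify $L^2(\mu)$ with $L^2(\nu)$ through $x=\nabla\psi(y)$. Put $t=\theta\cdot x=\partial_\theta\psi$. Then

$$\nabla t\cdot(D^2\psi)^{-1}\nabla t=\theta\cdot D^2\psi\,\theta=\partial_\theta t.$$

Let $S$ be smooth, equal to $0$ below $b$ and to $1$ above $b+\eta$, with $0\le S'\le2/\eta$. The density of $t$ is at most $1$, so $\|1_H-S(t)\|_\nu^2\le\eta$. Integration by parts gives

$$\mathcal E(S(t))=\int S'(t)^2\,\partial_\theta t\,d\nu\le\frac2\eta\int\partial_\theta[S(t)]\,d\nu=\frac2\eta\int tS(t)\,d\nu\le\frac1\eta,$$

because $\int t_+\,d\nu=\frac12\int|t|\,d\nu\le\frac12$. Thus $\operatorname{dist}(S(t),E_\lambda)^2\le1/(\eta\lambda)$. Taking $\eta=\lambda^{-1/2}$,

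$$\operatorname{dist}(1_H,E_\lambda)^2\le4\lambda^{-1/2}. \tag{13}$$

Let $1<N\le e^m$, and put

$$q=\log N,\qquad p=m/q\ge1,\qquad\lambda=\frac{q}{40\log(1+p)}\le m.$$

Then $5m/\lambda\le200p^2\le(1+p)^{10}$. If $\lambda\ge1$, (12) gives $\dim E_\lambda\le N$, and (13) gives $\delta(N;\mu)\le4\lambda^{-1/2}$. If $\lambda<1$, that bound is trivial. Since also $\delta\le1$ and $N^{-1/m}\ge1/e$, we get $\delta(N;\mu)\le C\Psi_m(N)$.

The case $N\le1$ is trivial. For $e^m\le N\le(4e)^m$ we have $\delta(N;\mu)\le\delta(e^m;\mu)\le Cm^{-1/2}\le C\Psi_m(N)$.

### A.4 The Range $N\ge(4e)^m$

Put $B(x)=1+|x|^2/m$. We first show that $B^2\mu$ has mass at most $C$, and that its marginal density in every direction is at most $C$. By convexity,

$$B^2\le\frac1m\sum_i(1+x_i^2)^2\le\frac1m\sum_{i,\pm}(1\pm x_i)_+^4.$$

So it suffices to treat the log-concave measure $\sigma=(1\pm x_i)_+^4\mu$. Its mass lies in $[1,C]$. Let $v$ be the variance of $t=\theta\cdot x$ under normalized $\sigma$. Chebyshev's inequality gives an interval $J$ of length $4\sqrt v$ with $\sigma(t\in J)\ge3/4$. By Cauchy–Schwarz and the eighth moment bound,

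$$\tfrac34\le C\mu(t\in J)^{1/2}\le Cv^{1/4}.$$

Hence $v\ge c$, and the marginal density of $\sigma$ is at most $C$.

Take $D=\lfloor mN^{1/m}/(4e)\rfloor\ge m$. Let $V$ consist of the polynomials of degree at most $D$ in $(x,\sqrt m)/\sqrt{mB}\in S^m$. Then

$$\dim V\le2\binom{m+D}{m}\le(4eD/m)^m\le N.$$

The function $s=(t-b)/\sqrt{B(m+b^2)}$ is linear in these variables and takes values in $[-1,1]$. The Fejér mean of $1_{\{\cos\vartheta>0\}}$ provides a polynomial $P$ of degree at most $D$ with

$$|P(s)-1_{\{s>0\}}|\le C\min\{1,(D|s|)^{-1}\}.$$

From $\sqrt{m+b^2}\le\sqrt{mB}+|t-b|$ we get $1/|s|\le B(1+\sqrt m/|t-b|)$. Consequently

$$\|P(s)-1_H\|_\mu^2\le C\int\Big(\frac1{D^2}+\min\Big\{1,\frac{m}{D^2(t-b)^2}\Big\}\Big)B^2\mu\,dx\le\frac{C\sqrt m}{D}.$$

This is at most $Cm^{-1/2}N^{-1/m}\le C\Psi_m(N)$. ∎

## B Proof of Theorem 1 for Arbitrary Densities

It suffices to prove $\delta(N;\mu)\le Cm^{-1/2}N^{-1/m}$ for large $N$. Choose a real $\zeta\in C_0^\infty$ with $\int\zeta^2=1$ and $\int|\mu-\zeta^2|\le m^{-1/2}$. By (4) and part (i),

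$$\delta(2N;\mu)\le\delta(N;\zeta^2)+Cm^{-1/2}N^{-1/m}.$$

We may therefore assume $\mu=\zeta^2$.

**The Radon inequality.** Let $\mathcal RF(\theta,b)$ be the integral of $F$ over $\{\theta\cdot x=b\}$, and let $E_\theta$ denote the average over the unit sphere. By [7, Theorem 1.1], the best constant in

$$E_\theta\int|\mathcal RF|^{m+1}db\le K_m\Big(\int|F|^{(m+1)/m}\Big)^m$$

is attained at $F=(1+|x|^2)^{-m/2}$. Let $s_k$ be half the area of $S^k$. For this $F$ we have $\mathcal RF=s_{m-1}(1+b^2)^{-1/2}$ and $\int F^{(m+1)/m}=s_m$. Also $\int(1+b^2)^{-(m+1)/2}db=s_m/s_{m-1}$. Therefore

$$K_m=s_{m-1}(s_{m-1}/s_m)^{m-1}\le C^m,$$

since $s_{m-1}\le(C/\sqrt m)^m$ and $s_{m-1}/s_m\le C\sqrt m$.

Now take $F=\mu^{m/(m+1)}$ and define

$$\ell(x,\theta)=\mu(x)^{1/(m+1)}\,\mathcal RF(\theta,\theta\cdot x).$$

This function is continuous, even in $\theta$, and positive exactly where $\mu(x)>0$. It satisfies

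$$\int_{\{\theta\cdot x=b,\ \mu>0\}}\frac{\mu}{\ell}\le1,\qquad E_\theta\int\ell^m\,dx=E_\theta\int(\mathcal RF)^{m+1}db\le C^m. \tag{14}$$

**The linear space.** Cover $\mathbb R^m$ by open cubes $Q_j$ of side $2h$ centred on $h\mathbb Z^m$. Choose $\beta_j\in C_0^\infty(Q_j)$ with $\sum\beta_j^2=1$, and keep the finitely many nonzero functions $\zeta_j=\zeta\beta_j$. Put $\ell_j(\theta)=h+\sup_{x\in Q_j}\ell(x,\theta)$. By (14) and convergence of Riemann sums, we can fix $h$ so that

$$\sum_j\frac{\mathcal R(\zeta_j^2)(\theta,b)}{\ell_j(\theta)}\le1\quad\text{for all }\theta,b,\qquad\sum_j|Q_j|\,E_\theta\ell_j^m\le C^m. \tag{15}$$

The map $u\mapsto(\zeta_ju)_j$ embeds $L^2(\mu)$ isometrically in $\bigoplus L^2(Q_j)$. Let $S_j$ be the symmetric star body with radial function $2\ell_j$. Let $V_j$ be the space of real trigonometric polynomials on $Q_j$ with frequencies in $(\pi/h)\mathbb Z^m\cap AS_j$. The unit ball has volume at most $(C/\sqrt m)^m$. By (15), as $A\to\infty$,

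$$\sum_j\dim V_j=(1+o(1))\Big(\frac A{2\pi}\Big)^m\sum_j|Q_j||S_j|\le(CA/\sqrt m)^m. \tag{16}$$

**The error.** Fix a real Schwartz function $K$ with integral $1$ and spectrum in $[-1,1]$. Put

$$U(t)=\int_{-\infty}^tK,\qquad\lambda_j=A\ell_j(\theta),\qquad U_j(x)=U(\lambda_j(\theta\cdot x-b)).$$

Then

$$\int\zeta_j^2(1_H-U_j)^2dx=\frac1{\lambda_j}\int\big(1_{\{s>0\}}-U(s)\big)^2\,\mathcal R(\zeta_j^2)(\theta,b+s/\lambda_j)\,ds.$$

The first factor of the integrand decays rapidly, and $\mathcal R(\zeta_j^2)$ is bounded and uniformly continuous. By (15), the sum over $j$ is at most $(C+o(1))/A$, uniformly in $H$.

The function $U_j$ is bounded by $\|K\|_1$ and has spectrum in $\frac12AS_j$. The compact set $\frac12S_j$ lies in the interior of $S_j$. Hence every $\xi\notin AS_j$ has distance at least $c_j|\xi|$ from $\frac12AS_j$, where $c_j>0$ is independent of $A$ and $H$.

So $\widehat{\zeta_jU_j}(\xi)$ is unchanged when we smoothly remove from $\zeta_j$ its frequencies below $c_j|\xi|/2$. The remaining part of $\zeta_j$ has $L^1$ norm $O(|\xi|^{-m-1})$, since $\zeta_j$ is a Schwartz function. Parseval's identity on $Q_j$ now gives $\operatorname{dist}(\zeta_jU_j,V_j)^2=o(1/A)$, uniformly in $H$.

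For large $A$, every half-space therefore has squared distance at most $C/A$ from $\bigoplus V_j$. By (16) we may take $A=c\sqrt m\,N^{1/m}$. ∎

## C A Lower Bound for Sums of Ridge Functions

Let $\gamma$ denote standard Gaussian measure in any dimension. Let $F_l$ be the coefficients of $F\in L^2(\mathbb R,\gamma)$ in the orthonormal Hermite basis $h_l$.

**Lemma 2** *Let $d,n\ge1$. There are an integer $k\ge1$ with $k^{-1/2}\ge c\Psi_d(n)$ and unit vectors $\theta_1,\dots,\theta_{2n}\in\mathbb R^{d+1}$ with the following property. For every $F\in L^2(\mathbb R,\gamma)$, the function $f_F(z)=\frac1{2n}\sum_jF(\theta_j\cdot z)$ satisfies*

$$\|f_F-g\|_\gamma^2\ge\frac1{16n}\sum_{l\ge2k}F_l^2$$

*for every sum $g$ of $n$ ridge functions in $L^2(\gamma)$.*

*Proof.* For independent uniform $\theta,\theta'\in S^d$ and an integer $r\ge1$,

$$-\log E(\theta\cdot\theta')^{2r}=\sum_{j=0}^{r-1}\log\Big(1+\frac d{2j+1}\Big)\ge\max\Big\{r\log\Big(1+\frac d{2r}\Big),\ \frac d2\log\frac rd\Big\}.$$

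The second estimate uses $\log(1+x)\ge x/(1+x)$. Put $q=\log(16n)$ and $p=d/q$. We choose $r$ so that the maximum is at least $q$.

- If $p<7$, take $r=\lceil de^{2q/d}\rceil$.
- If $p\ge7$, take $r=\lceil r_0\rceil$ with $r_0=4q/\log(1+p)$. The first expression increases with $r$, and at $r_0$ it is at least $r_0\log(1+p/4)\ge q$.

In both cases $k=2r$ satisfies $k^{-1/2}\ge c\Psi_d(16n)\ge c\Psi_d(n)$, by (3) and (5).

Draw $4n$ independent uniform directions. For each $i$, the sum $\sum_{j\ne i}|\theta_i\cdot\theta_j|^k$ has mean at most $1/4$. By Markov's inequality, in some outcome it is at most $1/2$ for at least $2n$ indices. Keep $2n$ of them. By diagonal dominance, for every $k'\ge k$ the matrix with columns $\theta_j^{\otimes k'}$ has least singular value at least $2^{-1/2}$.

The Hermite component of degree $l$ is isometric to the space of symmetric tensors with the Frobenius norm, through $h_l(\theta\cdot z)\mapsto\theta^{\otimes l}$. For $l\ge2k$, regard such a tensor as a matrix by separating its first $k$ indices. The component of $g$ then has rank at most $n$. The component of $f_F$ is

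$$\frac{F_l}{2n}\sum_j\theta_j^{\otimes k}\big(\theta_j^{\otimes(l-k)}\big)^{\mathsf T},$$

which has $2n$ singular values of size at least $|F_l|/(4n)$. By the Eckart–Young theorem, its squared distance from the matrices of rank at most $n$ is at least $F_l^2/(16n)$. Summing over $l\ge2k$ finishes the proof. ∎

## D Proof of Theorem 3

**Part (i).** We use $\hat u(\omega)=\int u(z)e^{-i\omega z}dz$. Since $\hat\phi_c$ is continuous and $\hat\phi_c(0)>0$, there is a real even $\chi\in C_0^\infty(\mathbb R\setminus\{0\})$ with

$$c_\chi=\int\chi(\omega)\hat\phi_c(\omega)|\omega|^{-1}d\omega>0.$$

Define the real Schwartz function $\phi_d$ by $\hat\phi_d=|\omega|^{m-1}\chi$. It is admissible in Murata's sense: $\int|\omega|^{-m}\overline{\hat\phi_d}\hat\phi_c$ converges absolutely and is nonzero. With our Fourier convention, the transform for which the inversion formula holds is

$$T(a,b)=\frac{\int\phi_d(a\cdot x-b)f(x)\,dx}{(2\pi)^{m-1}c_\chi}=\frac{\int\hat\phi_d(\omega)\hat f(\omega a)e^{i\omega b}\,d\omega}{(2\pi)^mc_\chi}.$$

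Let $\hat G=\chi$ and $\lambda\ge1$. For a smooth even probability density $w$ on $S^{m-1}$, put

$$f_w(x)=\int w(\theta)\,G(\lambda\theta\cdot x)\,d\theta.$$

In polar coordinates,

$$\hat f_w(s\theta)=\frac{(2\pi)^m}{\pi\lambda}\,w(\theta)\,\chi(s/\lambda)\,|s|^{1-m}.$$

So $f_w$ is a Schwartz function, and its transform is

$$T(r\theta,b)=\frac{w(\theta)\,r^{1-m}}{\pi c_\chi\lambda}\int\chi(\omega)\chi(\omega r/\lambda)e^{i\omega b}\,d\omega.$$

It follows that

$$C_T=B_\chi:=\frac1{\pi c_\chi}\int_0^\infty\!\!\int_{\mathbb R}\Big|\int\chi(\omega)\chi(u\omega)e^{i\omega b}d\omega\Big|\,db\,du.$$

This number is positive. It is finite because only a compact range of $u$ contributes and the inner integral decays rapidly in $b$. It does not depend on $m$, $\lambda$ or $w$.

Apply Lemma 2 with $d=m-1$ and $F(t)=G(\lambda t)$. We have $\|F\|_\gamma^2\ge\lambda^{-1}\|G\|_\gamma^2$. Since $\chi$ vanishes near $0$, $G$ has a Schwartz primitive $G_1$. Then $F$ is the derivative of $G_1(\lambda t)/\lambda$, and the identity $h_l'=\sqrt l\,h_{l-1}$ gives

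$$\sum_{l<2k}F_l^2\le2k\lambda^{-3}\int G_1^2\,dt.$$

Take $\lambda=A\sqrt k$, with $A$ large depending only on $\chi$. Then $\sum_{l\ge2k}F_l^2\ge c'k^{-1/2}$, where $c'>0$ depends only on $\chi$. By Lemma 2, $f_F$ satisfies a lower bound of the required form.

Let $w$ converge weakly to the uniform measure on the points $\pm\theta_j$. Since $G$ is even, bounded and continuous, $f_w\to f_F$ in $L^2(\gamma)$. Distance to a set is continuous, so some $f_w$ satisfies half of that lower bound. The function $f=f_w/B_\chi$ proves (i).

**Part (ii).** The density $\mu$ is the law of $x=(z_1,\dots,z_m)/z_{m+1}$ for a standard Gaussian $z\in\mathbb R^{m+1}$. The isometry $u(x)\mapsto\operatorname{sign}(z_{m+1})\,u(x)$ sends $\operatorname{sign}(\theta\cdot(x,1))$ to $\operatorname{sign}(\theta\cdot z)$. Each unit $1_{[-1,1]}(a\cdot x-b)$ is almost everywhere a linear combination of two such signs. So a network of $n$ units is sent to a sum of $2n$ ridge functions.

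Apply Lemma 2 with $d=m$, with $2n$ in place of $n$, and with $F=\operatorname{sign}$. The identity $\sum F_l^2\rho^l=\frac2\pi\arcsin\rho$ gives $F_l^2\ge cl^{-3/2}$ for odd $l$. Hence $\sum_{l\ge2k}F_l^2\ge ck^{-1/2}$. By (5), the function

$$f_0(x)=\frac1{8n}\sum_{j=1}^{4n}\operatorname{sign}(\theta_j\cdot(x,1))$$

has squared distance at least $c\Psi_m(n)/n$ from every network of $n$ units.

Each sign is a difference of two indicators, and each of these is an $L^2(\mu)$ limit of single units with $a\ne0$. Each such unit is a limit of its averages over small balls of parameters. Thus $f_0$ is a limit of functions (6) with $C_T\le1$, and one of them satisfies the required bound. ∎
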